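# A Randomized Polynomial-Time Approximation Scheme for Planar k-Means with Bounded Prescribed Cluster Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of partitioning $n$ points of the Euclidean plane into clusters of prescribed sizes, minimizing the sum of squared distances to the centroids. For every fixed upper bound $m$ on the sizes and every fixed $\varepsilon>0$, we give a randomized polynomial time algorithm that meets the sizes exactly and, with probability at least $1/2$, comes within a factor $1+\varepsilon$ of the optimum. The number of clusters is arbitrary. Hence planar sum-of-squares clustering with relaxed size constraints has a randomized polynomial-time approximation scheme for every fixed finite set $\mathcal M$ of sizes, including the strongly NP-hard case $\mathcal M=\{2,3\}$. The same holds for planar microaggregation with any fixed minimum group size.

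**Keywords:** constrained k-Means; cluster size constraints; approximation schemes; planar metrics; microaggregation

## 1 Introduction

In many uses of clustering the sizes of the groups are part of the specification. In statistical disclosure control, for example, a group that is too small does not protect its members, however homogeneous it is. One then needs algorithms that approximate the objective but respect the sizes exactly.

The usual objective is that of k-Means: the sum of the squared Euclidean distances from the points to the centroids of their clusters. Without constraints the problem is NP-hard in the plane [20], but local search yields a polynomial-time approximation scheme (PTAS) in every fixed dimension [9,15].

In *size constrained clustering* (SCC) the size of each cluster is given [4]. Goldwurm, Lin and Saccà [16] studied a *relaxed* version (RSC), where the number $k$ of clusters is given and each size must lie in a set $\mathcal M$. They solved it in polynomial time on the line. In the plane they proved that, already for $\mathcal M=\{2,3\}$, it is strongly NP-hard and has no FPTAS unless P = NP. This leaves open whether it has a PTAS. A close relative is *microaggregation*, where $k$ is free and all sizes must be at least $r$. It is NP-hard in the plane for every $r\ge3$ [21,22] and has an $O(r^3)$-approximation [12].

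The known methods do not answer the question. The schemes for constrained k-Means in [5,11] take time exponential in $k$, while bounded sizes force $k=\Theta(n)$. The constant-factor algorithm of [7] for capacitated clustering uses $(1+\varepsilon)k$ centres. The closest work is by Cohen-Addad [8], who considers a uniform upper bound on the sizes, given in the input. His polynomial-time scheme in the plane is for unsquared distances, and for k-Means he states a quasi-polynomial one.

Here we show that, for every fixed $m$, planar k-Means with prescribed cluster sizes not exceeding $m$ has a randomized PTAS. Neither the sizes nor the number of clusters are violated. Randomized schemes follow for planar RSC with any fixed finite $\mathcal M$, and for planar microaggregation with any fixed $r$. To our knowledge no PTAS was known even for partitioning a planar set into triples.

We use the planar path metric with squared edge lengths, as de Berg et al. [10] do for tours that may revisit points. Planar metrics embed with small distortion into graphs of low treewidth [6,19]. However, this metric does not determine the weight of a cluster: two distant points joined by a dense chain are very close in it. We therefore use it only to pay for small corrections, and we show by an exchange argument that its separators cross few clusters in an essential way. The decomposition uses sparse covers [17,18], portals in the manner of Arora [1], and shifting [2] applied to distance scales. The distinction between dense and sparse parts of an optimal solution, and the guessing of good radii from a random sample, follow ideas of Bartal, Gottlieb and Krauthgamer [3].

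## 2 Problem definition

We write $\|\cdot\|$ for the Euclidean norm. A *cluster* $A$ is a non-empty finite set, or in Sections 3 and 4 a multiset, of points of the plane. It has centroid $C_A$, Euclidean diameter $D_A$ and *weight* $W(A)=\sum_{a\in A}\|a-C_A\|^2$. The weight $W(\mathcal A)$ of a list $\mathcal A$ of clusters is the sum of their weights. All clusters have at most $m$ elements, so
$$D_A^2/2\le W(A)\le mD_A^2. \tag{1}$$
The *profile* of $\mathcal A$ is $(k_1,\dots,k_m)$, where $k_a$ is the number of clusters of size $a$. A *clustering* of $X$ is a partition of $X$ into clusters.

**$m$-SCC-2 Problem.** *Given a set $X\subset\mathbb Q^2$ of $n$ points and non-negative integers $k_1,\dots,k_m$ with $\sum_a ak_a=n$, find a clustering of $X$ with profile $(k_1,\dots,k_m)$ and minimum weight.*

We denote this minimum by $\mathrm{OPT}$. In the problem $\mathcal M$-RSC-2 of [16], one is instead given $X$ and $k$, and minimizes the weight over the clusterings into $k$ clusters with sizes in $\mathcal M$.

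Fix $m$ and $0<\varepsilon<1$. Constants in $O(\cdot)$ depend on $m$ only. We assume that $n$ exceeds a suitable bound of the form $2^{O(\varepsilon^{-4})}$, since smaller instances can be solved by enumeration.

The quantity $\sqrt{W(\mathcal A)}$ is the norm of an orthogonal projection of the vector of all coordinates. Hence, if $\mathcal A'$ arises from $\mathcal A$ by displacements whose squared lengths add up to $\eta$, then
$$\bigl|\sqrt{W(\mathcal A')}-\sqrt{W(\mathcal A)}\bigr|\le\sqrt\eta. \tag{2}$$

**Lemma 1.** *Let $c=2^{O(\varepsilon^{-4})}$ be given. Losing a factor $1+O(\varepsilon)$, we may assume that the points are not all collinear, have integer coordinates in $[0,n^5]$, and have pairwise distances greater than $c$.*

*Proof.* The case $k_1=n$ is trivial. Otherwise guess, among $O(n^2)$ values, the largest $\ell_\infty$-distance $\Delta$ within a cluster of an optimal solution. Then $\Delta^2/2\le\mathrm{OPT}\le n\Delta^2$.

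In each coordinate, shorten to $2n\Delta$ every longer gap between consecutive values. A cluster spanning such a gap still weighs at least $2n\,\mathrm{OPT}$, and all other clusters keep their weight. So near-optimal solutions are unaffected, and the points now lie in a square of side $2n^2\Delta$.

Move the points to distinct, not all collinear nodes of a grid of mesh $\varepsilon\Delta/n^2$, each by at most $\varepsilon\Delta/n$. Apply (2) with $\eta\le\varepsilon^2\mathrm{OPT}$, and rescale. □

## 3 Geometry of stable clusterings

This section derives the two geometric facts that we need. A list of clusters is *stable* if no exchange of two elements between two clusters decreases its weight. Optimal clusterings are stable.

Since $W(A)=\sum_{a\in A}\|a\|^2-|A|\,\|C_A\|^2$, exchanging $p\in A$ with $x\in B$ changes the weight by
$$2\langle p-x,\,C_A-C_B\rangle-\|p-x\|^2\Bigl(\frac1{|A|}+\frac1{|B|}\Bigr).$$
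Thus distinct clusters $A,B$ of a stable list satisfy
$$\langle p-x,\,C_A-C_B\rangle\ge\|p-x\|^2/m\qquad(p\in A,\ x\in B). \tag{3}$$

**Lemma 2.** *In a stable list, the clusters contained in a disc of radius $r$ satisfy $\sum D_A^2=O(r^2)$.*

*Proof.* By (3), $\|p-x\|\le m\|C_A-C_B\|$, whence $D_A,D_B\le2m\|C_A-C_B\|$. So the open discs with centre $C_A$ and radius $D_A/(4m)$ are pairwise disjoint. They lie in a disc of radius $2r$, and we compare areas. □

Let $K$ be a positive integer. A cluster $A$ with $D_A>0$ is *$K$-crowded* if the disc with centre $C_A$ and radius $2D_A$ contains more than $K$ elements, counted with multiplicity, of clusters of diameter at least $D_A$. The elements of $A$ are included in this count.

**Lemma 3.** *Let $\mathcal A$ be stable.*

*i) The $K$-crowded clusters satisfy $\sum D_A^2=O(W(\mathcal A)/K)$.*

*ii) Suppose that $D_A>0$ and $A$ is not $K$-crowded. Let $p\in A$ and let $z$ lie on the segment $pC_A$. If the disc with centre $z$ and radius $\eta\le D_A$ contains more than $K$ elements of $\mathcal A$, then $\|z-p\|\le6m^2\eta$.*

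*Proof.* i) Let each crowded $A$ charge $D_A^2$ to each element counted in the definition. The clusters charging an element $x\in B$ lie within distance $3D_B$ of $x$. By Lemma 2, $x$ receives $O(D_B^2)$. The total charge is therefore $O(W(\mathcal A))$.

ii) The disc lies within distance $2D_A$ of $C_A$, so it contains an element $x$ of a cluster $B$ with $D_B<D_A$. Put $v=C_A-C_B$ and note that $\|v\|\le3D_A$. By (3) we have $\langle p-x,v\rangle\ge0$, and averaging (3) over $A$ gives
$$\langle C_A-x,v\rangle\ge W(A)/m^2\ge D_A^2/(2m^2).$$
Write $z=(1-\theta)p+\theta C_A$. Then $3D_A\eta\ge\langle z-x,v\rangle\ge\theta D_A^2/(2m^2)$, and so $\|z-p\|\le\theta D_A\le6m^2\eta$. □

## 4 Dynamic programming for linked clusterings

We now allow a solution to use some points repeatedly and to omit others, provided that it pays for links along which the errors cancel. We show how to repair such a solution and how to search for one.

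For a graph $H$ on points of the plane, let $\operatorname{len}(H)$ be the sum of the squared Euclidean lengths of its edges. We use the following consequence of Sekanina's construction [10, Sec. 2]:

(∗) *From a connected graph $H$ one can compute in polynomial time a path $H'$ that visits each vertex of $H$ once and has $\operatorname{len}(H')\le6\operatorname{len}(H)$. The edges of $H'$ need not belong to $H$.*

Let $G$ be a Delaunay triangulation of $X$, where an edge $xy$ has length $\|x-y\|^2$. Let $\delta$ be its shortest-path metric. Then
$$\delta(p,q)\le\|p-q\|^2\qquad(p,q\in X). \tag{4}$$
Indeed, if the closed disc with diameter $pq$ contains no third point of $X$, then $pq$ is an edge. Otherwise it contains a point $x$ with $\|p-x\|^2+\|x-q\|^2\le\|p-q\|^2$, and we use induction on the distance.

A *linked clustering* $(\mathcal A,E)$ consists of a list $\mathcal A$ of multisets of points of $X$, having the required profile, and a set $E$ of pairs of points of $X$. Each connected component $Y$ of the graph $(X,E)$ must contain exactly $|Y|$ elements of $\mathcal A$, counted with multiplicity.

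**Proposition 4.** *There is an integer $\Lambda=O(\varepsilon^{-3})$ such that every linked clustering can be turned, in polynomial time, into a clustering of $X$ with the same profile and weight at most*
$$(1+\varepsilon)W(\mathcal A)+\Lambda\sum_{xy\in E}\delta(x,y).$$

*Proof.* Put $f=\sum_{xy\in E}\delta(x,y)$. Replace every pair of $E$ by a shortest path in $G$. This only merges components, and now $\operatorname{len}(E)\le f$. Apply improving exchanges until $\mathcal A$ is stable. Their number is polynomial, since $m!\,W(\mathcal A)$ is a polynomially bounded integer.

Fix an integer $K_0$. Order each component by (∗) and cut it into *blocks* of between $K_0+1$ and $2K_0+1$ consecutive points. A component with at most $K_0$ points forms a single block. By the Cauchy–Schwarz inequality, the Euclidean diameters of the blocks satisfy $\sum_bD_b^2=O(K_0f)$.

Call $A$ *broken* if it is $K_0$-crowded, or if it has an element in a block $b$ with $D_A\le D_b$. By Lemmas 2 and 3(i),
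$$\sum_{A\text{ broken}}D_A^2=O\bigl(W(\mathcal A)/K_0+K_0f\bigr).$$

A block $b$ contains at most $K_0$ elements of unbroken clusters. To see this, take an unbroken cluster $A$ of least diameter meeting $b$. Then $D_b<D_A$, so $b$ lies within distance $2D_A$ of $C_A$, and $A$ is not crowded. The number of these elements is also at most $|b|$, because a block with at most $K_0$ points is a whole component. We may therefore move them to distinct points of $b$. The squared displacements add up to $O(K_0^2f)$. By (2), the unbroken clusters become disjoint subsets of $X$ of total weight at most
$$(1+\varepsilon/2)W(\mathcal A)+O(K_0^2f/\varepsilon).$$

Call the remaining points *free*. Add to $E$ a star on the elements of each broken cluster, and let $U$ be a component of the resulting graph. The number of free points of $U$ equals the total size of its broken clusters. Suppose that this number is positive. Then each block of $U$ has a free point: either it has more than $K_0$ points, or it is a whole component of $(X,E)$ and contains an element of a broken cluster.

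A Euclidean minimum spanning tree $H$ of $U$ has degree at most 6 and minimizes $\operatorname{len}$ among the connected graphs on $U$. Replace each non-free vertex of $H$ by a free point of its block. We obtain a connected graph on the free points of $U$ whose $\operatorname{len}$ is at most
$$3\operatorname{len}(H)+18\sum_{b\subseteq U}|b|\,D_b^2 .$$
Order these points by (∗), and cut the order into runs having the sizes of the broken clusters of $U$. Over all $U$, the runs weigh $O(W(\mathcal A)/K_0+K_0^2f)$. It remains to take $K_0$ to be a sufficiently large multiple of $1/\varepsilon$. □

We assemble linked clusterings from two kinds of *items*. Each has a cost and a vector in $\mathbb Z^X$, whose unit vectors we denote by $e_x$.

- A *cluster item* is a non-empty multiset $A$ of at most $m$ points of $X$. Its vector is $\sum_{a\in A}e_a$ and its cost is $W(A)$.
- A *link item* is a triple $(x,y,f)$ with $x,y\in X$ and an integer $|f|\le n$. Its vector is $f(e_x-e_y)$ and its cost is $\Lambda\delta(x,y)$, whatever the value of $f$.

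A *plan* is a list of at most $n^3$ items whose vectors add up to the all-ones vector $\mathbf 1_X$ and whose cluster items have the required profile. Every plan gives a linked clustering, because a link vector has coordinate sum zero on each component formed by the links.

For $V\subset\mathbb Z^X$, a plan is *$V$-summable* if its vectors can be added, in some order and with some bracketing, so that all summands and intermediate results lie in $V$.

**Proposition 5.** *A cheapest $V$-summable plan, if one exists, can be found in time polynomial in $n$ and $|V|$.*

*Proof.* Let $v\in V$, let $\mathbf k$ be a profile bounded by the required one, and let $t\le n^3$. Let $Z(v,\mathbf k,t)$ be the least cost of $t$ items with profile $\mathbf k$ whose vectors can be added within $V$ to give $v$. For $t=1$ we inspect all items. For $t>1$,
$$Z(v,\mathbf k,t)=\min\bigl\{Z(v',\mathbf k',t')+Z(v-v',\mathbf k-\mathbf k',t-t')\bigr\},$$
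where $v'$ and $v-v'$ lie in $V$, $0\le\mathbf k'\le\mathbf k$ and $0<t'<t$. We fill the table by increasing $t$ and trace back the best entry for $\mathbf 1_X$ and the required profile. □

## 5 Approximation scheme in the Euclidean plane

Our task is now to construct a set $V$ of polynomial size for which some plan of cost at most $(1+\varepsilon)\mathrm{OPT}$ is $V$-summable. Fix an optimal clustering $\mathcal A^*$, which serves only in the analysis.

The idea is to divide $X$ into nested regions, each exchanging points with the outside through boundedly many gates. The clusters cut by the division are dissolved, and their points are joined by links. Where $\mathcal A^*$ is dense, many clusters share the cost of these links. Where it is sparse, the boundaries can be placed so that they cut only a few groups of clusters, and each such group gets its own gate. The algorithm does not know these boundaries, but it can list polynomially many candidates for the regions. The construction has six phases.

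In this section *distance* and *diameter* refer to $\delta$, and $B(z,r)=\{x\in X:\delta(z,x)\le r\}$ is a *ball*. Discs and the quantities $D_A$ remain Euclidean. We use the following sparse cover theorem ([17,18]; see also [14, Table 1]):

(∗∗) *There is an absolute integer constant $\kappa$ with the following property. Given a planar graph with positive edge lengths and $r>0$, one can compute in polynomial time a family of vertex sets of diameter at most $\kappa r$, such that each ball of radius $r$ is contained in one of them and each vertex lies in at most $\kappa$ of them.*

Put $\beta=16\kappa^2$ and let $\gamma$ be the least power of two with $\gamma\ge\beta+2$. Let $K$ and $h$ be integers of order $\varepsilon^{-4}$, fixed at the end, such that $s=2^h\ge28\kappa\gamma^2$. By Lemma 1, we assume that distinct points are at distance greater than $\gamma s$.

Choose $u\in\{0,\dots,h-1\}$ uniformly at random and put $\rho_i=2^us^i$ for $0\le i\le L$. Here $L=O(\log n)$ is the least integer with $s^L\ge nD_X^2$. A given power of two occurs among the $\rho_i$ with probability at most $1/h$. Hence, for every $y>0$,
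$$\mathbb E\sum_{i:\,\rho_i\ge y}\frac y{\rho_i}\le\frac2h,\qquad \mathbb E\sum_{i:\,\rho_i<y}\rho_i\le\frac{2y}h. \tag{5}$$

### 1) Cells and regions

For $0\le i<L$, let $\mathcal U_i$ be the family given by (∗∗) for $r=16\kappa\rho_i$. For $U\in\mathcal U_i$ put $\varphi_U(x)=\min\{\delta(x,X\setminus U),\beta\rho_i\}$. A *type* of level $i$ is a non-empty subfamily $\sigma\subseteq\mathcal U_i$ whose members have a common point. Define
$$g_\sigma(x)=\min_{U\in\sigma}\varphi_U(x)-\max_{U\in\mathcal U_i\setminus\sigma}\varphi_U(x),$$
where an empty maximum is $0$. This is the usual passage to the barycentric subdivision of the nerve of a cover. The function $g_\sigma$ is 2-Lipschitz.

We say that $x$ *sees* $\sigma$ if $g_\sigma(x)>0$. Then $x$ lies in every member of $\sigma$, so the points seeing $\sigma$ form a set of diameter at most $\beta\rho_i$. The types seen by $x$ correspond to the positive gaps in the decreasing sequence of the values $\varphi_U(x)$, followed by $0$. Thus they form a chain of at most $\kappa$ types. The gaps add up to at least $16\kappa\rho_i$, so one of these types has $g_\sigma(x)\ge16\rho_i$.

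Give each type of level $i$ an integer *threshold* $t_\sigma\in(8\rho_i,16\rho_i]$. The *cell* of $\sigma$ is
$$\{x:\ g_\sigma(x)\ge t_\sigma,\ \text{and } g_\tau(x)<t_\tau\text{ for all types }\tau\subsetneq\sigma\}.$$
The non-empty cells of level $i$ partition $X$ and have diameter at most $\beta\rho_i$. Those of level 0 are singletons.

**Lemma 6.** *At level $i$, a ball of radius $2\rho_i$ meets at most $\kappa$ cells. If $r\le\rho_i$ and $B(z,r)$ meets both the cell of $\sigma$ and another cell, then $z$ sees a type $\tau\subseteq\sigma$ with $|g_\tau(z)-t_\tau|\le2r$.*

*Proof.* If $B(z,2\rho_i)$ meets the cell of $\sigma$, then $g_\sigma(z)>4\rho_i$, so $z$ sees $\sigma$. For the second claim, one of the inequalities defining the cell of $\sigma$ holds at one point of the ball and fails at another. The Lipschitz bound gives the conclusion. □

Extend $G$ to a plane multigraph $G^*$ with triangular faces, by drawing curved edges outside the convex hull of $X$. For $x\in X$, fix a shortest-path tree of $G$ rooted at $x$. The faces of $G^*$, joined across the non-tree edges, form a tree $\mathcal T_x$ of degree at most 3. The *spine* of a face is the union of the three tree paths from $x$ to its corners. The spines form the standard tree decomposition of a planar graph (see [13]). In particular, the faces whose spines meet a given connected subgraph of $G$ form a subtree of $\mathcal T_x$.

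We define *regions* from the top down. The only region of level $L$ is $X$. Let $R$ be a region of level $i\ge1$, and let $x_R$ be its first point in a fixed order of $X$. For $y\in B(x_R,\gamma\rho_i)$, let $T_y$ be the subtree of $\mathcal T_{x_R}$ formed by the faces whose spines meet $B(y,\rho_{i-1})$. It contains all faces incident with $y$.

Relate two points $y,y'\in B(x_R,\gamma\rho_i)$ if they lie in the same cell of level $i-1$ and $T_y\cap T_{y'}\ne\emptyset$. The classes of the transitive closure are the *pieces* of $R$. The non-empty sets $R\cap P$, where $P$ is a piece, are the *children* of $R$ and are regions of level $i-1$. Thus every region of level $i$ has diameter at most $\beta\rho_i$.

For a piece $P$, the union $T_P=\bigcup_{y\in P}T_y$ is a subtree. Two pieces *touch* if their subtrees meet.

**Lemma 7.** *Let $R$ be a region of level $i\ge1$.*

*i) Pieces joined by an edge of $G$ touch. Pieces meeting a common ball of radius $\rho_{i-1}$ touch, and they coincide if they lie in the same cell.*

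*ii) Each face belongs to $T_P$ for $O(s)$ pieces $P$.*

*Proof.* i) Take a face incident with the edge, or with the centre of the ball. By definition, distinct pieces of one cell have disjoint subtrees.

ii) If a face belongs to $T_y$, then $y$ is within distance $\rho_{i-1}$ of a vertex of its spine lying in $B(x_R,(\gamma+1)\rho_i)$. These spine vertices lie on three shortest paths from $x_R$, so they are covered by $O(s)$ balls of radius $\rho_{i-1}$. By Lemma 6, the points $y$ in question lie in $O(s)$ cells. Each cell contributes at most one piece. □

### 2) Bundles of optimal clusters

A *bundle* $o$ has a centre $z_o\in X$, an integer radius $r_o$ and a ball $B_o=B(z_o,r_o)$. Initially, every $A\in\mathcal A^*$ with $|A|\ge2$ is a bundle, with centre $z_A\in A$ and radius $r_A=D_A^2$. By (4), $A\subseteq B_A$.

For $r=1,2,4,\dots$ in turn, repeat the following step as long as possible. Find $z\in X$ such that the parentless bundles with $\delta(z,z_o)+r_o\le r$ have total radius at least $2r$. Give them as *parent* a new bundle with centre $z$ and radius $r$.

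Each step lowers the total radius of the parentless bundles by at least $r$. So the process ends, and
$$\sum_or_o\le2\sum_{A\in\mathcal A^*}D_A^2\le4\,\mathrm{OPT}. \tag{6}$$
The ball of a bundle is contained in that of its parent. Let $r_o^+$ be the radius of the parent of $o$, or $\infty$ if there is none. For every $z\in X$ and every power of two $r$, the stopping rule gives
$$\sum_{o:\ \delta(z,z_o)+r_o\le r<r_o^+}r_o<2r. \tag{7}$$

The bundles do not depend on the random choices. The *level* $\ell(o)\in\{1,\dots,L\}$ is defined by $\rho_{\ell(o)-1}<r_o\le\rho_{\ell(o)}$.

### 3) Choice of the thresholds

A type $\sigma$ of level $j$ *marks* the bundle $o$ if
$$r_o\le\rho_j,\qquad \gamma\rho_j<r_o^+,\qquad |g_\sigma(z_o)-t_\sigma|\le2r_o.$$
Given the thresholds of the higher levels, a value of $t_\sigma$ is *admissible* if:

a) $\sigma$ marks at most $8\gamma$ bundles;

b) $|g_\sigma(z_o)-t_\sigma|>3\gamma\rho_j/s$ for every bundle $o$ with $r_o\le\rho_j$ that is marked at a level above $j$.

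Condition b) prevents marks of different levels from accumulating in one place.

**Lemma 8.** *Suppose that all thresholds of levels above $i$ are admissible.*

*i) If $Y\subseteq X$ has diameter at most $\gamma\rho_i$, then at most $8\kappa\gamma$ bundles with $z_o\in Y$ and $r_o\le\rho_i$ are marked at levels above $i$.*

*ii) For each type of level $i$, at least half of the possible thresholds are admissible.*

*Proof.* i) Let a type $\sigma$ of level $j>i$ mark one of these bundles. For every $y\in Y$,
$$|g_\sigma(y)-t_\sigma|\le2\rho_i+2\gamma\rho_i\le3\gamma\rho_j/s.$$
By b), none of these bundles is marked above level $j$. So all their marks above level $i$ come from a single level. The same inequality shows that every point of $Y$ sees $\sigma$. Hence at most $\kappa$ types are involved, and a) gives the bound.

ii) For $i=0$ no bundle has $r_o\le\rho_0$, so let $i\ge1$. Choose $t_\sigma$ uniformly among its $8\rho_i$ values. Only bundles whose centres see $\sigma$ matter in a) and b), and these centres form a set of diameter at most $\beta\rho_i$.

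By (7) with $r=\gamma\rho_i$, the bundles that can be marked have total radius less than $2\gamma\rho_i$. Each is marked with probability at most $(4r_o+1)/(8\rho_i)\le r_o/\rho_i$. By Markov's inequality, a) fails with probability at most $1/4$.

By i), at most $8\kappa\gamma$ bundles matter in b). Each excludes at most $7\gamma\rho_i/s$ values. So b) fails with probability at most $7\kappa\gamma^2/s\le1/4$. □

For each type draw an independent sequence of independent uniform thresholds. From now on, proceeding from the top level down, $t_\sigma$ is the first admissible term of its sequence and $a_\sigma$ is the index of that term. Conditionally on $u$ and on the higher levels, the pairs $(t_\sigma,a_\sigma)$ of one level are independent, $t_\sigma$ is uniform among the admissible values, and $\Pr[a_\sigma>a]\le2^{-a}$.

**Lemma 9.** *From $u$ and the first $O(\log n)$ terms of each sequence, without knowing $\mathcal A^*$, one can compute in polynomial time a family $\mathcal R$ of subsets of $X$ that contains all regions with probability at least $3/4$.*

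*Proof.* Fix $x\in X$ and consider the types, of all levels, whose members all contain $x$. There are at most $2^\kappa L$ of them. Their thresholds determine the cells containing $x$, and hence, from the top down, the regions containing $x$.

The conditional expectation of $(4/3)^{a_\sigma}$ is at most 2. So the indices of these types have sum greater than $Q$ with probability at most $2^{2^\kappa L}(3/4)^Q$. For some $Q=O(\log n)$ this is at most $1/(4n)$.

For each $x$, enumerate the at most $2^Q$ assignments of positive indices with sum at most $Q$, and put the resulting regions containing $x$ into $\mathcal R$. A union bound over $x$ completes the proof. □

### 4) Gates and routing

A bundle $o$ is *cut at level $j$*, where $\ell(o)\le j<L$, if $B_o$ meets two cells of level $j$. Let $j(o)$ be the highest such level, if there is one. In that case $o$ is *pinned* if $\gamma\rho_{j(o)}<r_o^+$, and *absorbed* otherwise.

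We define a network whose nodes have *locations* in $X$. The length of an edge is the distance between the locations of its ends.

- Each piece $P$ of each region $R$ has a *relay*, located at a point of $P$. We write $[R,y]$ for the relay of the piece containing $y$. If $R\cap P\neq\emptyset$, the relay of $P$ is also the *main gate* of this child. The main gate of the level-0 region $\{x\}$ is the *source* of $x$.
- Each pinned bundle $o$ has a *gate*, located at $z_o$, in every region that meets $B_o$ and has a level from $\ell(o)$ to $j(o)$.
- The *nodes of a piece* $P$ of $R$ are its relay and the gates of the child $R\cap P$, if there is one. The *edges of $R$* join all nodes of touching pieces of $R$. They also join each gate of $R$ to all nodes of all pieces of $R$.

**Lemma 10.** *Every region has $O(1)$ gates.*

*Proof.* The region of level $L$ has none. Let $R$ have level $i<L$ and lie in the cell of $\sigma$. By Lemma 6, a pinned bundle $o$ with a gate in $R$ is marked at level $j(o)$. If $j(o)=i$, it is marked by a type $\tau\subseteq\sigma$, and a) allows at most $2^\kappa\cdot8\gamma$ such bundles. The other bundles have their centres within distance $\rho_i$ of $R$, so Lemma 8(i) applies to them. □

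Call $A\in\mathcal A^*$ *intact* if $|A|\ge2$, $A$ is not $K$-crowded, and the bundle $A$ is not cut at any level. By Lemma 7(i), $A$ then lies in a single region $R$ of level $\ell(A)$. We say that $A$ *belongs to* $R$, and for $p\in A$ we call $[R,p]$ the *target* of $p$. If $A$ is not intact, the target of each of its points is the source of $z_A$. For a singleton, $z_A$ means its only point.

**Lemma 11.** *The network contains a forest that connects the source of every point to its target and has expected length $O\bigl((1/h+1/K)\,\mathrm{OPT}\bigr)$.*

*Proof.* We use two kinds of paths.

*Climbing.* Let $x\in R\subseteq R'$, where the regions have levels $1\le i\le i'$. Passing through main gates, we join $[R,x]$ to $[R',x]$ with length $O(\rho_{i'-1})$.

*Sliding.* Let $R$ have level $i=\ell(o)$ and let $x\in R\cap B_o$. A shortest path of $G$ from $x$ to $z_o$ stays in $B_o\subseteq B(x_R,\gamma\rho_i)$. It is covered by at most $1+r_o/\rho_{i-1}$ balls of radius $\rho_{i-1}$. By Lemmas 6 and 7(i), it meets $O(r_o/\rho_{i-1})$ pieces, and consecutive pieces touch. Erase the loops from the resulting walk on relays. Each remaining step is longer than its own edge of the path by at most $2\beta\rho_{i-1}$. So $[R,x]$ is joined to $[R,z_o]$ with length $O(r_o)$.

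The *terminals* of $o$ are the relays $[R,z_o]$, where $R$ ranges over the regions of level $\ell(o)$ meeting $B_o$. Let $N_o$ be their number, and let $n_j\le\kappa$ be the number of cells of level $j\ge\ell(o)$ meeting $B_o$. By Lemma 7(i),
$$N_o\le\prod_{\ell(o)\le j<L}n_j.$$
By Lemmas 6 and 8(ii), given $u$ and the higher levels, $n_j>1$ has probability at most $2\kappa r_o/\rho_j$. These bounds decrease geometrically in $j$. Taking conditional expectations one level at a time, we get
$$\mathbb E[N_o\mid u]=O(1),\qquad \mathbb E\bigl[N_o\mathbf 1_{\{n_j>1\}}\mid u\bigr]=O(r_o/\rho_j). \tag{8}$$

We connect the terminals of each bundle, treating parents before their children. A bundle that is never cut has only one terminal.

Let $o$ be pinned. Join each terminal to the gate of $o$ in its region, by an edge of length at most $\beta\rho_{\ell(o)-1}$. All gates of $o$ are connected by edges of length zero. Indeed, below level $j(o)$ each is adjacent to the gate of $o$ in the parent region. At level $j(o)$, the regions meeting $B_o$ are children of one region, and their pieces touch. By (8) and (5), this case contributes $O(r_o/h)$ to the expected length.

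Let $o$ be absorbed, with parent $o'$. For each terminal $[R,z_o]$ take $x\in R\cap B_o$, and let $R'\supseteq R$ be the region of level $\ell(o')$. Slide to $[R,x]$, climb to $[R',x]$, and slide to the terminal $[R',z_{o'}]$ of $o'$. This path has length $O(r_o^+)$, and the terminals of $o'$ are already connected. By (8) and (5), this case contributes
$$O\Bigl(\mathbb E\sum_{j:\ \gamma\rho_j\ge r_o^+}r_o^+\,\frac{r_o}{\rho_j}\Bigr)=O(r_o/h).$$

Finally, let $p\in A$ with $|A|\ge2$, and let $R$ be the region of level $\ell(A)$ containing $p$. Climb from the source of $p$ to $[R,p]$. By (5), the expected length is $O(r_A/h)$. If $A$ is intact, we have reached the target. Otherwise slide to the terminal $[R,z_A]$, with length $O(r_A)$; this connects all sources of $A$ to one another. By (8) and (5), $A$ is cut with probability $O(1/h)$. By Lemma 3(i), the crowded clusters have total radius $O(\mathrm{OPT}/K)$.

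Add these bounds using (6), and take a spanning forest of the chosen edges. □

### 5) Clusters crossed by a separator

The targets of an intact cluster need not belong to touching pieces. The next lemma shows that few such clusters cross any one separator.

**Lemma 12.** *Let $R$ be a region of level $i\ge1$ and let $e$ be an edge of $\mathcal T_{x_R}$. At most $O(K^3s^2)$ intact clusters belonging to $R$ contain points $p,q$ such that $T_p$ and $T_q$ lie entirely on opposite sides of $e$.*

*Proof.* The edge $e$ crosses a non-tree edge $ab$ of $G^*$. Together with the tree path from $a$ to $b$, the edge $ab$ forms a Jordan curve $J$ separating the faces on the two sides of $e$. Put
$$\lambda=\frac{\sqrt{\rho_{i-1}}}{7m^2(K+1)}.$$
Consider the two tree paths from $x_R$ to $a$ and to $b$. Call an edge *long* if its Euclidean length exceeds $\lambda$. Call a vertex *exceptional* if, along one of these paths, it is at most $K$ steps from an end of the path or from an end of a long edge of the path. Inside $B(x_R,(\beta+4)\rho_i)$ the paths have $O(\rho_i/\lambda^2)=O(K^2s)$ long edges. So this ball contains $O(K^3s)$ exceptional vertices.

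Let $A,p,q$ be as in the statement, and recall that $\rho_{i-1}<D_A^2\le\rho_i$. Every vertex of $J$ lies on the spines of both faces joined by $e$. Neither $T_p$ nor $T_q$ contains both faces, so
$$\delta(v,p)>\rho_{i-1}\ \text{ and }\ \delta(v,q)>\rho_{i-1}\quad\text{for every vertex } v \text{ of } J. \tag{9}$$
Since $T_p$ and $T_q$ contain the faces incident with $p$ and $q$, these points lie on opposite sides of $J$. By symmetry, we may assume that $J$ meets the segment $pC_A$ in a point $z$. As $z$ is in the convex hull of $X$, it lies on an edge $vv'$ of $J$ belonging to $G$. Let $v$ be the end nearer to $z$.

The edge $vv'$ is a chord of a disc, with centre $c$ and radius $\varrho$, having no point of $X$ in its interior. Write $z$ as a convex combination $\sum_{y\in A}\theta_yy$. Then
$$\varrho^2\le\sum_y\theta_y\|y-c\|^2=\|z-c\|^2+\sum_y\theta_y\|y-z\|^2\le\|z-c\|^2+D_A^2.$$
Hence $\|z-v\|\,\|z-v'\|=\varrho^2-\|z-c\|^2\le D_A^2$, and so $\|z-v\|\le D_A$. Thus $A$ lies in the disc with centre $v$ and radius $2\sqrt{\rho_i}$. By (4), $\delta(x_R,v)\le(\beta+4)\rho_i$.

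Suppose that $v$ is not exceptional. Then $vv'$ lies on one of the two paths and is not long. The vertex $v$ and its $K$ predecessors on that path lie in the disc with centre $z$ and radius $(K+1)\lambda<D_A$. Lemma 3(ii) gives $\|z-p\|\le6m^2(K+1)\lambda$. Therefore $\|v-p\|\le\sqrt{\rho_{i-1}}$, which contradicts (9) by (4).

So $v$ is one of $O(K^3s)$ exceptional vertices. By Lemma 2, a disc of radius $2\sqrt{\rho_i}$ contains $O(s)$ clusters with $D_A^2>\rho_{i-1}$. □

### 6) Definition of $V$ and of the plan

Assign to every point of $X$ one of its incident faces. A *side* is the set of points whose assigned faces lie in one component of $\mathcal T_x-e$, for some $x\in X$ and some edge $e$ of $\mathcal T_x$. The *basic sets* are the singletons, the members of $\mathcal R$, and the intersections of a member of $\mathcal R$ with a side.

Let $w=O(K^3s^2)$ be sufficiently large. We define $V$ as the set of integer combinations of at most $w$ indicator vectors of basic sets, with coefficients of absolute value at most $n^5$. It can be computed in time $n^{O(w)}$.

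**Proposition 13.** *There is a plan of cost at most $\mathrm{OPT}+\Lambda\xi$, where $\xi\ge0$ and $\mathbb E\,\xi=O\bigl((1/h+1/K)\mathrm{OPT}\bigr)$, that is $V$-summable whenever $\mathcal R$ contains all regions.*

*Proof.* We first describe *terms*, which are vectors indexed by the nodes of the network. Replacing each node by its location turns a term into the vector of an item, or of a small group of items.

- Send one unit from every source to its target along the forest of Lemma 11. An edge carrying net flow $f$ from $\nu$ to $\nu'$ gives the term $f(e_\nu-e_{\nu'})$. It is realized by a link item.
- Each $A\in\mathcal A^*$ gives the term $\sum_{p\in A}e_{\mathrm{target}(p)}$. If $A$ is not intact, this is realized by the cluster item made of $|A|$ copies of $z_A$, of cost zero. If $A$ is intact, it is realized by the cluster item $A$ and the link items $(p',p,1)$, where $p\in A$ and $p'$ is the location of its target. We add the items of such a group first; their partial sums have at most $2m$ non-zero coordinates.

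The terms add up to the indicator vector of the sources. The network has $O(n^2L)$ nodes, so there are at most $n^3$ items. Hence the items form a plan. For an intact $A$ we have $\delta(p',p)\le\beta\rho_{\ell(A)-1}$. The bound on the cost thus follows from (5), (6) and Lemma 11.

To order the summation, we build a tree decomposition. For a region $R$ of level at least 1, the *bag* of a face $F$ of $\mathcal T_{x_R}$ contains:

- the gates of $R$;
- the nodes of every piece $P$ with $F\in T_P$;
- the target $[R,p]$, whenever $p,q$ lie in an intact cluster belonging to $R$, the subtrees $T_p,T_q$ are disjoint, and $F$ lies on the path joining them, ends included.

By Lemmas 7, 10 and 12, bags have size $O(K^3s^2)$. Each node occupies a subtree, and each edge of $R$ has both ends in some bag. The subtrees occupied by the targets of an intact cluster belonging to $R$ meet pairwise. By the Helly property of subtrees, one bag contains all these targets.

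Take a rooted copy of this tree for each region $R$. For a region of level 0, take a single leaf whose bag contains its source. Attach the root of each child $R\cap P$ below a face of $T_P$ in the tree of $R$. In the resulting global tree, every node of the network occupies a connected part. Place each term at a vertex whose bag contains its support.

Sum from the leaves to the root. At each vertex, add one at a time its own terms and the totals of the branches below it. A level-0 leaf needs only the term of the cluster centred there, if that cluster is not intact.

Consider an intermediate result at a face $F$ in the tree of $R$. It includes some terms placed at $F$ and some entire branches below $F$. For a node outside the bag of $F$, either all terms involving it are included or none is. So, outside this bag, the result is the indicator vector of the sources of
$$S=\{x\in X:\text{the leaf of $x$ lies in an included branch}\}.$$
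After passing to locations, the result is $\mathbf 1_S$ plus $O(K^3s^2)$ multiples of unit vectors, with coefficients of absolute value at most $n^4+1$.

It remains to describe $S$, which is a union of children of $R$. At most three included branches begin in $\mathcal T_{x_R}$. Let $H$ be the disjoint union of the corresponding sides. Suppose that $F\notin T_P$. Then $T_P$ lies in one component of $\mathcal T_{x_R}-F$. It contains the faces assigned to the points of $P$ and the face below which $R\cap P$ is attached. Hence $R\cap P$ is contained in both $S$ and $H$, or is disjoint from both.

By Lemma 7(ii), only $O(s)$ children $R'=R\cap P$ have $F\in T_P$. Summing over these children, we obtain
$$\mathbf 1_S=\mathbf 1_{R\cap H}+\sum_{R'}\bigl(c_{R'}\mathbf 1_{R'}-\mathbf 1_{R'\cap H}\bigr),\qquad c_{R'}\in\{0,1\}.$$
If $\mathcal R$ contains all regions, this is a combination of $O(s)$ indicator vectors of basic sets. Thus every intermediate result lies in $V$. □

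**Theorem 14.** *For every fixed $m$ there is a randomized algorithm for $m$-SCC-2 that, given $0<\varepsilon<1$, runs in time $n^{2^{O(\varepsilon^{-4})}}$ times a polynomial in the input length. It always returns a clustering with the required profile. With probability at least $1/2$, its weight is at most $(1+\varepsilon)\mathrm{OPT}$.*

*Proof.* For each instance produced by Lemma 1 we run the following procedure, and we keep the best clustering.

```
begin
  compute G and δ, draw u, and compute the covers
  draw O(log n) thresholds for each type
  compute the family of Lemma 9 and the set V
  find a cheapest V-summable plan                (Proposition 5)
  if a plan exists then repair it                (Proposition 4)
  else take any clustering with the required profile
end
```

Since $\Lambda=O(\varepsilon^{-3})$, we can fix $K$ and $h$ of order $\varepsilon^{-4}$ so that $\Lambda\,\mathbb E\,\xi\le\varepsilon\,\mathrm{OPT}/4$ in Proposition 13. By Markov's inequality and Lemma 9, with probability at least $1/2$ some $V$-summable plan costs at most $(1+\varepsilon)\mathrm{OPT}$. The repaired clustering then weighs at most $(1+\varepsilon)^2\mathrm{OPT}$.

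The running time is $n^{O(w)}$ with $w=2^{O(\varepsilon^{-4})}$, apart from the arithmetic of Lemma 1. Dividing $\varepsilon$ by a constant gives the stated ratio. □

**Corollary 15.** *With the sum-of-squares objective in the Euclidean plane, the following problems have randomized polynomial-time approximation schemes:*

*i) $\mathcal M$-RSC-2, for every fixed finite set $\mathcal M$, with $k$ part of the input;*

*ii) microaggregation, for every fixed minimum group size $r$.*

*Proof.* For i), put $m=\max\mathcal M$. Apply Theorem 14 to each of the at most $(n+1)^m$ profiles compatible with $\mathcal M$, $k$ and $n$, and keep the best result. If there is no such profile, the instance is infeasible. For ii), splitting a cluster never increases the weight. So it suffices to try the profiles with sizes between $r$ and $2r-1$. □

## 6 Conclusions

We have shown that planar k-Means with prescribed sizes can be approximated arbitrarily well in randomized polynomial time when the sizes are bounded by a constant. For $\mathcal M=\{2,3\}$, the strong NP-hardness proved in [16] excludes a randomized scheme that is also polynomial in $1/\varepsilon$, unless NP = RP. Together, the two results settle whether this problem has a randomized PTAS and whether it has a randomized FPTAS.

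The exponent in Theorem 14 is very large, and it would be useful to have a deterministic scheme, or one running in time $f(m,\varepsilon)\,n^{O(1)}$. Our proof needs the bound on the sizes both in the exchange inequality (3) and in the repair step, so it does not cover sets $\mathcal M$ with unbounded elements given in the input. It also relies on planarity, through the sparse covers and the trees $\mathcal T_x$, and gives no result in dimension three or more.
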